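\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{A Note on Symmetric Submodular Function Minimization\\ in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-trivial minimizer of a symmetric submodular function can be found with
polylogarithmically many calls to submodular function minimization. The known
proof applies the isolating cut lemma to many random samples. We give a proof
that uses one shuffle and one halving recursion. When the size of the minimizer
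is unknown, the same proof makes the output always correct and lowers the number
of calls from $O(\log^3 n)$ to $O(\log^2 n)$.
\end{abstract}

\section{Introduction}

Li and Panigrahi \cite{LP20} reduced the minimum cut problem to
polylogarithmically many max-flows using their \emph{isolating cut lemma}, which
was found independently in \cite{AKT21}. Mukhopadhyay and Nanongkai \cite{MN21}
and Chekuri and Quanrud \cite{CQ21} extended the randomized reduction to
symmetric submodular functions. All proofs of this extension that we know follow
the same plan. One guesses the size of the minimizer, and samples terminals in
the hope that exactly one falls inside it and at least one outside. One cuts the
terminals apart according to their binary digits, intersects these cuts, and
solves a second problem in each resulting region. Finally, one repeats the
experiment to amplify its success probability.

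This note replaces that plan with a single recursion. Fix an element $t$, and let
$S$ be a minimizer that avoids $t$. In any ordering of the other elements, some
element of $S$ comes \emph{first}. It therefore suffices to find, for each
element, a minimum cut separating it from $t$ and from its predecessors. We find
these cuts by halving the ordering repeatedly, since the cut for a block contains
the cuts for its two halves. If the ordering is random, the cut for the $j$-th
block contains a given element with probability at most $1/j$, so the subproblems
barely overlap.

The proof needs no ``exactly one terminal'' event, no binary encoding or
intersection of cuts, no second stage, no repetition and no guessing. It keeps
the standard uncrossing argument (Claim~\ref{clm:uncross}) and adds one short
induction (Claim~\ref{clm:overlap}). It also proves more. Without a size
estimate, the earlier reductions cost $O(\log^2 n)$ calls for constant success
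probability \cite{CQ21} and $O(\log^3 n)$ calls for high probability
\cite{LP20,MN21}. Ours is always correct and costs $O(\log^2 n)$ calls with high
probability.

Several ingredients are borrowed. Cutting each vertex from its predecessors is
the starting point of Hao and Orlin \cite{HO94}. The closest work is
Kolmogorov's \cite{Kol22}, which computes these cuts in a graph by divide and
conquer. For a random order, he exchanges the two halves of the sequence to bound
the expected total number of vertices in all subproblems by $O(n^{1.585})$. We
get $O(n\log^2 n)$ by shrinking the subproblems of both halves and exchanging a
block with \emph{all} earlier blocks. Recursing on each half of the terminals
inside a cut found for all of them is the pattern of Quanrud's shrink-wrapping
\cite{Qua25}, which controls sizes by an approximate preconditioning step. Our
induction is an instance of backwards analysis \cite{Sei93}.

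\paragraph{Organization.}
Section~\ref{sec:reduction} contains the whole proof. Sections~\ref{sec:query}
and~\ref{sec:hyper} record what it gives for query complexity and for
hypergraphs.

\section{Reduction to submodular function minimization}\label{sec:reduction}

Let $|V|=n\ge2$, and let $f:2^V\to\mathbb{R}$ be symmetric and submodular:
\[
f(X)=f(V\setminus X),\qquad f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).
\]
A \emph{non-trivial minimizer} minimizes $f$ over the sets other than
$\emptyset$ and $V$. Let $\cA$ be an algorithm for submodular function
minimization. We take it to return a minimizer with fewest
elements.\footnote{The inclusion-wise minimal isolating sets of \cite{MN21}
require the same convention. Any $\cA$ obeys it once $\varepsilon|X|$ is added to
its input for a small enough $\varepsilon>0$: take $\varepsilon=1/n$ for
integer-valued $f$, and a symbolic infinitesimal in general. This changes neither
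the number nor the sizes of the calls.} ``With high probability'' means with
probability $1-O(n^{-c})$, where $c\ge1$ is any fixed constant, and $\log$ has
base $2$. The first part of the following statement is the main theorem of
\cite{MN21}.

\begin{theorem}\label{thm:main}
Let $k$ be within a factor $1.5$ of the size of a non-trivial minimizer that has
at most $n/2$ elements. Given $k$, a randomized algorithm finds a non-trivial
minimizer with high probability, using at most
\begin{enumerate}
\item $O(\log n\log(n/k))$ calls to $\cA$ on ground sets of size $O(n)$, and
\item $O(\log n)$ further groups of $O(n/k)$ calls, where the ground sets in each
group have total size at most $n$.
\end{enumerate}
Moreover, without $k$, a randomized algorithm always finds a non-trivial
minimizer, and with high probability makes only $O(\log^2 n)$ calls, on ground
sets of size at most $n$.
\end{theorem}

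For disjoint $A,B\subseteq V$, an \emph{$(A,B)$-cut} is a set $X$ with
$A\subseteq X\subseteq V\setminus B$. It is \emph{minimum} if it minimizes $f$
among such sets. Let $M(A,B)$ be a minimum $(A,B)$-cut with fewest elements;
Claim~\ref{clm:uncross}(a) below shows that it is unique.

\begin{definition}[Ordered cuts]\label{def:ordered}
Fix $t\in V$, and let $N$ be the power of two with $n\le N<2n$. Place the
elements of $V\setminus\{t\}$ in distinct cells of an array of length $N$,
uniformly at random, leaving the other cells blank. For an interval $I$ of cells,
put
\[
A_I=\{\text{elements in }I\},\qquad
B_I=\{t\}\cup\{\text{elements before }I\},\qquad
M_I=M(A_I,B_I).
\]
When $I$ is the single cell $i$, we write $A_i$, $B_i$ and $M_i$.
\end{definition}

\begin{theorem}[Ordered cut lemma]\label{thm:ordered}
Let $m\le N$ be a power of two. The sets $M_1,\dots,M_m$ can be computed in
successive rounds of $1,2,4,\dots,m$ parallel calls to $\cA$. With high
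probability, every element of $V$ lies in $O(\log n)$ of the ground sets of each
round.
\end{theorem}

We first deduce Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Among the sets $M_i$ of the non-blank cells $i\le m$, output one of least value.
It is non-empty and avoids $t$. By symmetry, some non-trivial minimizer $S$
avoids $t$. If $i$ is the first cell holding an element of $S$, then $S$ is an
$(A_i,B_i)$-cut, so $f(M_i)\le f(S)$. Hence the output is correct whenever
$i\le m$.

With high probability, the ground sets of each round have total size
$O(n\log n)$, so they can be packed greedily into $O(\log n)$ groups of total
size at most $n$. A group of functions $g_1,g_2,\dots$ takes a single call:
minimize $\sum_j g_j(X_j)$ on the disjoint union of their ground sets. Thus a
round costs $O(\log n)$ calls, and taking $m=N$ proves the last assertion.

Given $k$, we use only a prefix of the array. We have $k\le 3n/4$, and we may
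take $|S|\ge 2k/3$. Then
\[
\Pr[i>m]\le(1-m/N)^{|S|}\le e^{-mk/(3n)}.
\]
Let $m$ be the least power of two that is at least $\min\{N,\,3c(n/k)\ln n\}$,
so that $\Pr[i>m]\le n^{-c}$. The rounds with at most $\log n$ calls have at most
$2\log n$ calls together, and there are $O(\log(n/k))$ other rounds. This fits
within item~1 with high probability, and we abort if it does not. Item~2 is not
needed.
\end{proof}

\begin{remark}\label{rem:unmerged}
Merging a group into one call serves only to match the form of the statement.
Left unmerged, there are $O((n/k)\log n)$ calls of total size
$O(n\log n\log(n/k))$, each on a function $X\mapsto f(A\cup X)$. These are the
same totals, and the same kind of function, as in \cite{MN21}.
\end{remark}

Theorem~\ref{thm:ordered} rests on two claims. The first is standard; compare
\cite{LP20,CQ21,MN21}.

\begin{claim}\label{clm:uncross}
\textup{(a)} If $A\subseteq A'$ and $B\supseteq B'$, then $M(A,B)$ lies inside
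every minimum $(A',B')$-cut.
\textup{(b)} If $A\subseteq B'$ and $A'\subseteq B$, then $M(A,B)$ and
$M(A',B')$ are disjoint.
\end{claim}

\begin{proof}
(a) Let $X=M(A,B)$, and let $Y$ be a minimum $(A',B')$-cut. As $X\cup Y$ is an
$(A',B')$-cut, $f(X\cup Y)\ge f(Y)$, and submodularity gives
$f(X\cap Y)\le f(X)$. As $X\cap Y$ is an $(A,B)$-cut, it must equal $X$.
(b) By symmetry, $V\setminus M(A',B')$ is a minimum $(B',A')$-cut. Apply (a).
\end{proof}

\begin{claim}\label{clm:overlap}
Fix $x\in V$ and disjoint, possibly empty, blocks
$P_1,\dots,P_r\subseteq V\setminus\{t\}$. Order the blocks uniformly at random.
Say that a block $P$ \emph{captures} $x$ if $x\in M(P,B)$, where $B$ consists of
$t$ and the elements of all earlier blocks. Then the number $Z$ of blocks that
capture $x$ satisfies $\E[2^Z]\le r+1$.
\end{claim}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. If $P_a$ comes last, its
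cut is $M(P_a,\{t\}\cup\bigcup_{b\ne a}P_b)$. These $r$ sets are pairwise
disjoint by Claim~\ref{clm:uncross}(b). So the last block captures $x$ for at
most one of the $r$ equally likely choices of that block. Given any choice, the
other $r-1$ blocks are in uniformly random order, and their cuts do not involve
the last block. By induction, $\E[2^Z]\le(1+1/r)\cdot r=r+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Compute $M_{[1,m]}$ with one call, and then apply the following step recursively.
\begin{description}
\item[Halving step.] Given $M_I$ with $|I|\ge2$, do this for each half $J$ of
$I$. Call $\cA$ on the submodular function $X\mapsto f(A_J\cup X)$ with ground
set $M_I\setminus(A_J\cup B_J)$, and add $A_J$ to the answer.
\end{description}
This call searches the $(A_J,B_J)$-cuts inside $M_I$. Since $A_J\subseteq A_I$
and $B_J\supseteq B_I$, Claim~\ref{clm:uncross}(a) gives $M_J\subseteq M_I$.
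Hence the step returns $M_J$. Each depth of the recursion is one round.

Fix $x\in V$ and a depth with $r$ intervals, and let $Z$ count those intervals
$I$ with $x\in M_I$. The intervals have equal length, so permuting them at random
does not change the distribution of the array. Claim~\ref{clm:overlap} therefore
gives $\E[2^Z]\le r+1\le N^2$, and by Markov's inequality
\[
\Pr[\,Z\ge(c+4)\log N\,]\le N^{-c-2}.
\]
There are at most $N$ elements and $N$ depths, so with probability at least
$1-N^{-c}$ every such $Z$ is $O(\log n)$. Finally, $x$ lies in at most $2Z$
ground sets of the next round.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Isolating sets]
The isolating set lemma of \cite{MN21} computes $M(\{v\},R\setminus\{v\})$ for
all $v$ in a set $R$, with $\lceil\log|R|\rceil$ calls of size $O(n)$ and $|R|$
calls on disjoint ground sets. We did not use it, but the halving step proves it
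too. For $|R|\ge2$, put $R$ in $2^{\lceil\log|R|\rceil}$ cells in any order,
redefine $B_I=R\setminus A_I$, and start with $V$ in place of the top set $M_I$.
The step is correct by Claim~\ref{clm:uncross}(a), and the sets $M_I$ of one
depth are disjoint by Claim~\ref{clm:uncross}(b). So each of the
$\lceil\log|R|\rceil$ rounds has total size at most $2n$ and merges into one
call. This divide-and-conquer view of the lemma is known; see, e.g.,
\cite[Section~2]{Qua25}.
\end{remark}

\section{Application I: Query complexity}\label{sec:query}

\begin{lemma}\label{lem:query}
Suppose that $\cA$ makes at most $q(s)$ queries on a ground set of size $s\ge1$,
where $q(s)/s$ is non-decreasing and at least $1$. Then a non-trivial minimizer
can be found without error, using $O(q(n)\log^2 n)$ queries to $f$ with high
probability.
\end{lemma}

\begin{remark}
Lee, Sidford and Wong \cite{LSW15} minimize an integer-valued submodular function
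bounded by $W$ in absolute value with $O(s^2\log(sW))$ queries. Our tie-breaking,
scaled to integers, multiplies $W$ by $O(n)$. For such $f$, the bound is
therefore $O(n^2\log(nW)\log^2 n)$, a factor $\log n$ below that of \cite{MN21}.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Take $m=N$, leave the calls unmerged, and skip those with an empty ground set. A
call of size $s$ makes at most $s\cdot q(n)/n$ queries to $f$. By
Theorem~\ref{thm:ordered}, the sizes sum to $O(n\log^2 n)$ with high probability.
Comparing the candidates $M_i$ takes $n-1$ more queries.
\end{proof}

\section{Application II: Hypergraph and Steiner min-cut}\label{sec:hyper}

Consider a hypergraph on $V$ with non-negative weights, no isolated vertices, and
size $p=\sum_e|e|$. Let $f(X)$ be the total weight of the hyperedges that meet
both $X$ and $V\setminus X$. This function is symmetric and submodular.

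\begin{lemma}
A minimum cut can be found without error using, with high probability,
$O(\log^2 n)$ minimum $(s,t)$-cut computations on hypergraphs with $O(n)$
vertices and size $O(p)$.
\end{lemma}

\begin{proof}
Take $m=N$, and consider the call for an interval $J$ with ground set $U$.
Contract $A_J$ to a source and $V\setminus(A_J\cup U)$ to a sink. Delete the
hyperedges that miss $U$, since they contribute a constant. Each remaining
hyperedge $e$ has at most $3|e\cap U|$ vertices, so the instance has size at most
$3d(U)$, where $d(U)=\sum_e|e\cap U|$. Tie-breaking adds an edge of weight
$\varepsilon$ from each vertex of $U$ to the sink.

Give this call the load $|U|/n+d(U)/p\le2$. By Theorem~\ref{thm:ordered}, with
high probability every round has total load $O(\log n)$, and so splits into
$O(\log n)$ groups of load at most $2$. As in \cite{MN21}, identify the sources
within a group, and likewise the sinks. This gives one instance with $O(n)$
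vertices and size $O(p)$ per group, and there are $O(\log n)$ rounds.
\end{proof}

The same proof finds a cheapest cut that splits a given set of terminals: let $t$
be a terminal, and place only the other terminals in the array. For graphs, this
solves Steiner min-cut without error in $O(\log^2 n)$ max-flows with high
probability. The randomized algorithm of \cite{LP20} is Monte Carlo and uses
$O(\log^3 n)$.

\begin{thebibliography}{LSW15}

\bibitem[AKT21]{AKT21}
Amir Abboud, Robert Krauthgamer, and Ohad Trabelsi.
\newblock Subcubic algorithms for Gomory--Hu tree in unweighted graphs.
\newblock In \emph{STOC}, 2021.

\bibitem[CQ21]{CQ21}
Chandra Chekuri and Kent Quanrud.
\newblock Isolating cuts, (bi-)submodularity, and faster algorithms for
connectivity.
\newblock In \emph{ICALP}, 2021. arXiv:2103.12908.

\bibitem[HO94]{HO94}
Jianxiu Hao and James B. Orlin.
\newblock A faster algorithm for finding the minimum cut in a directed graph.
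\newblock \emph{J. Algorithms}, 17(3):424--446, 1994.

\bibitem[Kol22]{Kol22}
Vladimir Kolmogorov.
\newblock OrderedCuts: A new approach for computing Gomory--Hu tree.
\newblock arXiv:2208.02000, 2022.

\bibitem[LP20]{LP20}
Jason Li and Debmalya Panigrahi.
\newblock Deterministic min-cut in poly-logarithmic max-flows.
\newblock In \emph{FOCS}, 2020. Extended version: arXiv:2111.02008.

\bibitem[LSW15]{LSW15}
Yin Tat Lee, Aaron Sidford, and Sam Chiu-wai Wong.
\newblock A faster cutting plane method and its implications for combinatorial
and convex optimization.
\newblock In \emph{FOCS}, pages 1049--1065, 2015.

\bibitem[MN21]{MN21}
Sagnik Mukhopadhyay and Danupon Nanongkai.
\newblock A note on isolating cut lemma for submodular function minimization.
\newblock arXiv:2103.15724, 2021.

\bibitem[Qua25]{Qua25}
Kent Quanrud.
\newblock Approximating directed connectivity in almost-linear time.
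\newblock arXiv:2512.00176, 2025.

\bibitem[Sei93]{Sei93}
Raimund Seidel.
\newblock Backwards analysis of randomized geometric algorithms.
\newblock In \emph{New Trends in Discrete and Computational Geometry}. Springer,
1993.

\end{thebibliography}
\end{document}
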